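# Efficient estimation for binary partially linear single-index mixed models with an unknown random-intercept distribution

Claude

*Autonomous unpublished manuscript*

We study clustered binary responses whose systematic component is a partially linear single-index function plus a random intercept. The link is known, and the intercept is independent of the covariates but has an unspecified distribution. We show that two visits per cluster permit root-$n$ estimation of the subject-specific coefficients whenever the inverse link is analytic and bounded in a strip and solves a linear differential equation with coefficients polynomial in $u$ or in $e^{\lambda u}$. This covers the probit, complementary log-log, Cauchy and Student links, as well as the logit. We assume a regular bounded design with overlap, a sufficiently smooth index function, and one continuous linear covariate that varies within clusters and has a nonzero coefficient. Heavy-tailed links also need a mild condition on the intercept. We construct an estimator that attains the semiparametric information bound, and we estimate the index function at the univariate rate. Smoothness of the link alone is not enough. For the logistic-normal link and two visits, the information is singular when the within-cluster variation lies below a sharp threshold. For a mixture of $r$ logistic links with rationally independent scales, it is nonsingular exactly when there are more than $r$ visits.

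Keywords: generalized linear mixed model; holonomic function; information bound; longitudinal data; probit link; semiparametric efficiency; single-index model

## 1. Introduction

Generalized linear models [18] relate a transformation of the mean response to a linear function of the covariates. The generalized partially linear single-index model (GPLSIM) of Carroll *et al.* [6] replaces part of that function by an unknown function of one linear combination. Wang and Cao [24] studied efficient spline estimation of the GPLSIM for independent observations and a general link. They closed by asking for a theory for longitudinal data, through marginal or mixed-effects models.

Marginal models can be handled by estimating equations; see, for example, [8]. Mixed-effects models raise a different issue. A normal law for the random intercept brings back the kind of parametric assumption that the GPLSIM was designed to avoid. For binary responses, this assumption also enters the conversion of population-averaged effects into subject-specific ones. One would like to leave the law unspecified, and it is then unclear whether the coefficients can be estimated at the root-$n$ rate at all.

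The question already arises for a linear predictor. Nonparametric maximum likelihood gives consistent estimators [5,13,16], but an identified parameter can have zero information [11]. Efficiency of the maximum likelihood estimator has been proved in particular mixture models [21]. For binary data, the root-$n$ estimators known to us eliminate the intercept separately at each covariate value. Conditional likelihood does this for the logit link [1]; see also [4,12]. Such methods remain valid when the intercept depends on the covariates. In that larger model, Chamberlain [7] showed that with two periods only the logit link permits root-$n$ estimation throughout the parameter space. With more periods, certain generalized logistic links can be added [9]. Special-regressor methods [15] allow other links, but they need a covariate with large support and fix the scale of the coefficients by normalization. To our knowledge, it was not known whether the probit model with an independent intercept of unknown law has nonsingular information.

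In this paper we use the independence of the intercept to combine *neighboring* covariate values. If the inverse link solves a linear differential equation of the type described above, then the joint success probability of two visits solves a partial differential equation that does not involve the intercept. We prove that no such relation survives all rescalings of the predictor, and deduce that the information is nonsingular. We then construct an efficient estimator. These results need the conditions of Appendix A.1, chiefly a continuous linear covariate that varies within clusters. They include the ordinary generalized linear mixed model as a special case.

We also show that the phrase "general link" cannot be carried over from independent data. One counterexample is suggested by the binary simulation design of [24], which adds a normal error inside the logit. For the resulting link, with two visits, the existence of a regular root-$n$ estimator depends on whether the within-cluster variation of the predictor exceeds the variance of that error.

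Two of our tools are borrowed. The dimension count that produces the differential equation is the elimination argument of Lipshitz [17] and Zeilberger [25]. The final correction uses minimax linear weights, following Donoho [10] and Hirshberg and Wager [14]. The rescaling argument, the stability estimates for the mixed model and the thresholds appear to be new.

Section 2 presents the model, and Section 3 describes the estimators. Section 4 states their asymptotic properties and the results on the information bound. Section 5 treats specific links, and Section 6 concludes. Conditions and proofs are in the Appendix.

## 2. Generalized partially linear single-index mixed models

### 2.1. The model

A cluster consists of $T\ge2$ visits, with responses $\mathbf Y=(Y_1,\dots,Y_T)\in\{0,1\}^T$ and covariates $\mathbf W=(\mathbf X_t,\mathbf Z_t)_{t\le T}$, where $\mathbf X_t\in\mathbb R^{d_1}$ and $\mathbf Z_t\in\mathbb R^{d_2}$. The unobserved intercept $b$ is independent of $\mathbf W$ and has law $G$. Given $(\mathbf W,b)$, the responses are independent and
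$$
P(Y_t=1\mid\mathbf W,b)=F(m_t+b),\qquad m_t=\eta(\boldsymbol\alpha^\top\mathbf X_t)+\boldsymbol\beta^\top\mathbf Z_t. \tag{2.1}
$$
The inverse link $F$ is known. The parameter $\vartheta=(\boldsymbol\alpha,\boldsymbol\beta,\eta,G)$ and the law of $\mathbf W$ are unknown. A subscript $0$ marks true values, and $U_t=\boldsymbol\alpha_0^\top\mathbf X_t$. We allow $d_1=0$, in which case the index term and all conditions on it are dropped.

For identifiability we impose $\int_{-1/2}^{1/2}\eta=0$ and write $\boldsymbol\alpha(\boldsymbol\tau)=(\sqrt{1-\|\boldsymbol\tau\|^2},\boldsymbol\tau^\top)^\top$. Let $\mathbf J$ be the Jacobian of this map at $\boldsymbol\tau_0$, and let $\boldsymbol\theta=(\boldsymbol\tau^\top,\boldsymbol\beta^\top)^\top$. For a finite signed measure $G$, put
$$
L_G(\mathbf y\mid\mathbf m)=\int\prod_{t=1}^TF(m_t+b)^{y_t}\{1-F(m_t+b)\}^{1-y_t}\,dG(b).
$$
The conditional mass function of $\mathbf Y$ is $f_\vartheta(\mathbf y\mid\mathbf w)=L_G(\mathbf y\mid\mathbf m)$, and we write $f_0=f_{\vartheta_0}$.

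The first coordinate $S_t$ of $\mathbf Z_t=(S_t,\mathbf V_t^\top)^\top$ is the continuous covariate, for instance a dose or an irregular visit time. It ranges over an interval $I_t$ of length one. The covariates $\mathbf V_t$ may be discrete, and both $\mathbf X_t$ and $\mathbf V_t$ may be constant within clusters.

Put $B_t=m_{0t}-\beta_{01}S_t$. Fix a point $(B_1^*,\dots,B_T^*)$ in the support of $(B_1,\dots,B_T)$, and let $O_k$ be the interior of the cube $\prod_{t\le k}(B_t^*+\beta_{01}I_t)$.

### 2.2. Moment identities of the link

For $\mathbf m\in\mathbb R^k$, write $K_b(\mathbf m)=\prod_{t\le k}F(m_t+b)$. A *moment identity* on an open set $O\subset\mathbb R^k$ is a function $\psi\in C_c^\infty(O)$ such that
$$
\int\psi(\mathbf m)K_b(\mathbf m)\,d\mathbf m=0\qquad\text{for all }b\in\mathbb R. \tag{2.2}
$$
It is *scale-sensitive* if $\int\psi(\mathbf m)K_b(\rho\mathbf m)\,d\mathbf m\ne0$ for some $\rho>0$ and some $b$. Our positive results use the following condition, which does not involve $G_0$.

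**(L)** For some $k\le T$, there is a scale-sensitive moment identity on $O_k$.

For example, the probit link satisfies
$$
(\partial_1-\partial_2+m_1-m_2)\,\partial_1\partial_2K_b=0\qquad\text{for all }b. \tag{2.3}
$$
Integrating (2.3) by parts against test functions gives moment identities on every nonempty open subset of $\mathbb R^2$.

For the negative results, let $\mathcal M_k$ be the union of the supports of $(m_{0t_1},\dots,m_{0t_k})$ over distinct visits $t_1,\dots,t_k$. We call $F$ *complete* for the design if the only permutation-symmetric finite signed measures $\nu_k$ on $\mathcal M_k$ that satisfy
$$
\sum_{k=1}^T\int K_b\,d\nu_k=0\qquad\text{for all }b\in\mathbb R \tag{2.4}
$$
are $\nu_1=\dots=\nu_T=0$.

## 3. Estimation method

Let $(\mathbf Y_i,\mathbf W_i)$, $i\le n$, be independent clusters. Let $\mathcal H(p)$ be the Hölder space of order $p$ on $[-1,1]$, restricted to functions with the above normalization. The parameter set $\Theta$ consists of all $\vartheta$ such that:

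- $\|\boldsymbol\tau\|\le1$ and $\|\boldsymbol\beta\|\le M$;
- $\eta\in\mathcal H(p)$ has Hölder norm at most $M$;
- $G$ is any probability measure on $[-\infty,\infty]$, where $F(-\infty)=0$ and $F(\infty)=1$.

*Step 1.* Let $\widetilde\vartheta_l$ minimize
$$
\sum_{i\le l}\sum_{\mathbf y}\{1(\mathbf Y_i=\mathbf y)-f_\vartheta(\mathbf y\mid\mathbf W_i)\}^2
$$
over $\Theta$. The estimator $\widehat\eta$ is the corresponding component of $\widetilde\vartheta_n$.

*Step 2.* Put $n_1=\lceil n/\log n\rceil$, $N=n-n_1$, $\widetilde f=f_{\widetilde\vartheta_{n_1}}$ and $r_n=n^{-p/(2p+1)}\log n$. Define
$$
\mathcal N=\Big\{\vartheta\in\Theta:\ \frac1N\sum_{i>n_1}\sum_{\mathbf y}(f_\vartheta-\widetilde f)^2(\mathbf y\mid\mathbf W_i)\le r_n^2\Big\}.
$$
For each coordinate $\theta_j$, choose a number $\widehat\gamma_{0j}$ and weights $\widehat\gamma_{ij}(\mathbf y)$ that minimize the convex criterion
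$$
N\sup_{\vartheta\in\mathcal N}\Big\{\gamma_0+\frac1N\sum_{i>n_1}\sum_{\mathbf y}\gamma_i(\mathbf y)f_\vartheta(\mathbf y\mid\mathbf W_i)-\theta_j\Big\}^2
+\frac1N\sum_{i>n_1}\sum_{\mathbf y}\gamma_i(\mathbf y)^2\widetilde f(\mathbf y\mid\mathbf W_i). \tag{3.1}
$$
A minimizer exists when $\widetilde f>0$, which holds with probability tending to one. Set
$$
\widehat\theta_j=\widehat\gamma_{0j}+\frac1N\sum_{i>n_1}\widehat\gamma_{ij}(\mathbf Y_i),\qquad
\widehat\Sigma_{jl}=\frac1N\sum_{i>n_1}\sum_{\mathbf y}\widehat\gamma_{ij}(\mathbf y)\widehat\gamma_{il}(\mathbf y)\widetilde f(\mathbf y\mid\mathbf W_i),
$$
and $\widehat{\boldsymbol\alpha}=\boldsymbol\alpha(\widehat{\boldsymbol\tau})$. The procedure requires neither an explicit moment identity nor an estimate of the covariate density.

## 4. Asymptotic properties of the estimators

### 4.1. Estimation of the nonparametric component

For a function $\xi$ of the index, let $\|\xi\|_2^2=E\xi^2(U_1)$. The first theorem shows that the unknown mixing law does not slow the estimation of $\eta_0$ below the usual univariate rate.

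**Theorem 1.** *Under Conditions (C1)–(C4) in Appendix A.1 and Condition (L),*
$$
\|\widehat\eta-\eta_0\|_2=O_P\{n^{-p/(2p+1)}\}.
$$

### 4.2. Estimation of the parametric components

Consider perturbations $\mathbf a$ of $\boldsymbol\tau$, $\mathbf c$ of $\boldsymbol\beta$, $\xi\in\mathcal H(p)$ of $\eta$, and $\Delta$ of $G$, where $\Delta$ is a finite signed measure of total mass zero. The derivative of $f_\vartheta$ at $\vartheta_0$ is
$$
\mathcal D(\mathbf a,\mathbf c,\xi,\Delta)=\sum_{t=1}^Tv_t\,\partial_tL_{G_0}(\mathbf y\mid\mathbf m_0)+L_\Delta(\mathbf y\mid\mathbf m_0), \tag{4.1}
$$
where $v_t=\xi(U_t)+\eta_0'(U_t)(\mathbf{Ja})^\top\mathbf X_t+\mathbf c^\top\mathbf Z_t$. The scores are the functions $\mathcal D/f_0$.

The efficient score $\ell^*$ is the score for $\boldsymbol\theta$ minus its projection on the closure of $\{\mathcal D(0,0,\xi,\Delta)/f_0\}$. Scores for the law of $\mathbf W$ are orthogonal to all of these. The efficient information is $\mathbf D=E(\ell^*\ell^{*\top})$.

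**Theorem 2.** *Under Conditions (C1)–(C4) and (L), the matrix $\mathbf D$ is nonsingular,*
$$
\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathbf D^{-1}\ell^*(\mathbf Y_i,\mathbf W_i)+o_P(1),
$$
*and $\widehat{\boldsymbol\Sigma}\to\mathbf D^{-1}$ in probability. In particular, with $\mathbf R=\operatorname{diag}(\mathbf J,\mathbf I_{d_2})$,*
$$
\sqrt n\begin{pmatrix}\widehat{\boldsymbol\alpha}-\boldsymbol\alpha_0\\ \widehat{\boldsymbol\beta}-\boldsymbol\beta_0\end{pmatrix}\longrightarrow N(0,\mathbf R\mathbf D^{-1}\mathbf R^\top).
$$

The estimator is therefore regular and semiparametrically efficient [22, Section 25.3]. This includes discrete $G_0$: the paths $(1-h)G_0+hG$, $h\ge0$, generate a convex tangent cone, to which the convolution theorem applies.

### 4.3. Semiparametric information bound

**Theorem 3.**

*(i) Under (C1)–(C4), the null space of $\mathbf D$ is contained in the line spanned by $(\mathbf 0^\top,\boldsymbol\beta_0^\top)^\top$. It is trivial under (L).*

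*(ii) Under (C1), every moment identity in two variables with $\psi(m_1,m_2)+\psi(m_2,m_1)\not\equiv0$ is scale-sensitive.*

*(iii) Under (C1) and (C2), if $F$ is complete for the design, then $\mathbf D$ is singular and no regular root-$n$ estimator of $\boldsymbol\beta$ exists. Moreover, for every $A>0$ and every neighborhood $\mathcal U$ of $\vartheta_0$,*
$$
\liminf_{n\to\infty}\ \inf_{\check{\boldsymbol\beta}}\ \sup_{\vartheta\in\mathcal U}P_\vartheta\big(\sqrt n\|\check{\boldsymbol\beta}-\boldsymbol\beta\|\ge A\big)\ge\frac12 .
$$
*The neighborhood may be taken in Hölder norm for $\eta$ and in total variation for $G$.*

By (i), the only direction in which information can be lost is the overall scale of the predictor. This is the quantity that distinguishes subject-specific from population-averaged effects. By (ii), a single nontrivial moment identity on $O_2$ is enough to recover it.

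## 5. Examples

### 5.1. The classical links

Call $F$ *holonomic* if
$$
\sum_{j=0}^{r}q_j(x)F^{(j)}(u)=0 \tag{5.1}
$$
for polynomials $q_j$ with $q_r\ne0$, where either $x=u$, or $x=e^{\lambda u}$ for some real $\lambda\ne0$.

**Theorem 4.** *Let $F$ be holonomic and satisfy (C1). Then every nonempty open subset of $\mathbb R^2$ carries a scale-sensitive moment identity. Hence, under (C2)–(C4), the conclusions of Theorems 1 and 2 hold for every $T\ge2$.*

Table 1 lists examples. In each case $F'$ is positive on $\mathbb R$, and is holomorphic and bounded in a strip. All but the Student links have an exponential moment, so for them (C1) holds for *every* $G_0$.

**Table 1.** Holonomic links

| Link | Equation |
|---|---|
| Probit | $F''=-uF'$ |
| Student, $\nu>0$ (Cauchy for $\nu=1$) | $(\nu+u^2)F''=-(\nu+1)uF'$ |
| Aranda-Ordaz [2], $a\ge0$ (logit for $a=1$, complementary log-log for $a=0$) | $(1+ae^u)F''=(1-e^u)F'$ |
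| Prentice [20], $a,c>0$ | $(1+e^u)F''=(a-ce^u)F'$ |

### 5.2. Thresholds

Write $\Lambda(u)=e^u/(1+e^u)$. The links in the next theorem all satisfy (C1) for every $G_0$.

**Theorem 5.** *Assume (C2).*

*(a) Let $F(u)=E\Lambda(u+\varepsilon)$, where $\varepsilon\sim N(0,\sigma^2)$ and $\sigma>0$. Under (C3), Condition (L) holds if $|\beta_{01}|>\sigma^2$. If $T=2$ and $|m_{01}-m_{02}|\le\sigma^2$ almost surely, then $F$ is complete.*

*(b) Let $F(u)=\sum_{j=1}^rw_j\Lambda(\kappa_ju)$, where $1\le r\le\infty$ and the weights are positive and sum to one. Suppose the $\kappa_j$ lie in a compact subset of $(0,\infty)$ and are linearly independent over $\mathbb Q$. Under (C3), Condition (L) holds if $T>r$. If $T\le r$, then $F$ is complete.*

*(c) Let $F$ be the standard normal distribution function. If $T=2$ and $|m_{01}-m_{02}|$ is almost surely constant, then $F$ is complete.*

To interpret (a), assume (C2)–(C4) with $T=2$ and $I_1=I_2$, and suppose that only $S_t$ varies within clusters. A regular root-$n$ estimator then exists if and only if $|\beta_{01}|>\sigma^2$, and it can be chosen efficient.

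By (b), for each $T\ge2$ there is a link that needs exactly $T$ visits. Taking $r=\infty$ gives links uniformly as close to the logit as we please for which no finite number of visits suffices. In contrast, a finite mixture with rational $\kappa_j$ is a rational function of one exponential, so it is holonomic and needs only two visits.

Part (c) shows that the requirement of within-cluster variation in (C3) cannot simply be removed from Theorem 4.

## 6. Conclusions and discussions

We have studied the mixed-effects extension of the GPLSIM for binary responses and an unspecified intercept distribution. Under the conditions of Appendix A.1, efficient root-$n$ inference is possible from two visits for every holonomic link. It is not possible for all analytic links, and we have found the exact boundary for two families.

Several questions remain. Condition (L) and completeness are not exact complements, so Theorem 3 does not classify every link. Our positive results need a continuous covariate in the linear part, and they do not cover random slopes. Finally, Step 1 is nonconvex and (3.1) contains a supremum over a nonconvex set. We make no claim about computing time or finite-sample performance.

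## Appendix

We write $\lesssim$ for an inequality up to a constant that may depend on $F$, $T$, $p$, $M$ and the true distribution. For functions of $(\mathbf y,\mathbf w)$, let $\|h\|_2^2=E\sum_{\mathbf y}h^2(\mathbf y\mid\mathbf W)$. Put
$$
e(\vartheta)=\|f_\vartheta-f_0\|_2,\qquad \delta(\vartheta)=\|\boldsymbol\theta-\boldsymbol\theta_0\|+\|\eta-\eta_0\|_2,\qquad \mathcal E=\sum_tm_t\partial_t .
$$

### A.1. Assumptions

Throughout, $G_0$ is a probability measure on $\mathbb R$.

- (C1) $F$ is a distribution function with $F'>0$, and it extends to a bounded holomorphic function on a strip around $\mathbb R$. Either $\int e^{c|u|}dF(u)<\infty$ for some $c>0$, or the characteristic function of $G_0$ vanishes on no open interval.
- (C2) $p\ge2$ and $d_1\le5p^2$. The function $\eta_0\in\mathcal H(p)$ is nonconstant and has norm less than $M$. Also $\|\boldsymbol\beta_0\|<M$, $\beta_{01}\ne0$ and $\alpha_{01}>0$. The covariates are bounded, with $\|\mathbf X_t\|\le1$.
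- (C3) Given all $\mathbf X_t$ and $\mathbf V_t$, the vector $(S_1,\dots,S_T)$ has a density on $I_1\times\dots\times I_T$ that lies between two positive constants. Each $\mathbf X_t$ has a density on the unit ball that lies between two positive constants. The matrix $E\operatorname{Var}(\mathbf V_1\mid\mathbf X_1)$ is nonsingular.
- (C4) Every gap in the support of $B_1$ is shorter than $|\beta_{01}|$.

The second alternative in (C1) holds, for example, if $G_0$ has an exponential moment. Condition (C4) is an overlap condition, and it is automatic when $\mathbf V_t$ is absent.

We use three consequences of these conditions.

1. All derivatives of $F$ are bounded. Since $F$ has limits at $\pm\infty$, those of positive order tend to zero there.
2. Each derivative of $L_G$ in $\mathbf m$ is bounded uniformly over probability measures $G$, and $f_0$ is bounded away from zero.
3. Under (C3), on each compact subset of $O_k$, the law of $(m_{01},\dots,m_{0k})$ dominates a positive multiple of Lebesgue measure.

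### A.2. Preliminary lemmas

The first lemma turns sensitivity to *some* rescaling into first-order sensitivity at the true mixing law.

**Lemma A.1.** *Assume (C1), and let $O\subset\mathbb R^k$ carry a scale-sensitive moment identity. Put $H_k=\int K_b\,dG_0(b)$. Then some moment identity $\psi$ on $O$ satisfies $\int\psi\,\mathcal EH_k\ne0$.*

*Proof.* Suppose not. Let $\psi$ be any moment identity on $O$, and put $q(b)=\int\psi\,\mathcal EK_b$. For small $u$, the diagonal translate $\psi_u=\psi(\cdot-u\mathbf 1)$ is also a moment identity on $O$, and
$$
\int\psi_u\,\mathcal EK_b=q(b+u)+u\,\partial_b\!\int\psi K_{b+u}=q(b+u).
$$
Hence $\int q(b+u)\,dG_0(b)=0$ for small $u$. The function $q$ is bounded and holomorphic in a strip, so this holds for all real $u$.

We have $|q(b)|\lesssim\sum_t\int|\psi(\mathbf m)|F'(m_t+b)\,d\mathbf m$, so $q$ is integrable. Its Fourier transform therefore vanishes wherever that of $G_0$ does not. Under the first alternative in (C1), the transform of $q$ is analytic and vanishes near the origin. Under the second, it is continuous and vanishes on a dense set. In both cases $q=0$.

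Thus $\mathcal E^*\psi=-\sum_t\partial_t(m_t\psi)$ is again a moment identity on $O$. By induction, $\int\psi\,\mathcal E^jK_b=0$ for all $j$ and $b$. These integrals are the derivatives at $s=0$ of the real-analytic function $s\mapsto\int\psi(\mathbf m)K_b(e^s\mathbf m)\,d\mathbf m$, which must therefore vanish identically. So no moment identity on $O$ is scale-sensitive, a contradiction. ∎

**Lemma A.2.** *Assume (C1)–(C4). Let $\epsilon=\|\mathcal D(\mathbf a,\mathbf c,\xi,\Delta)\|_2$ and $\rho=c_1/\beta_{01}$. Then*
$$
\|\mathbf a\|+\|\mathbf c-\rho\boldsymbol\beta_0\|+\|\xi-\rho\eta_0\|_2\lesssim\epsilon. \tag{A.1}
$$
*If (L) also holds, then $\|\mathbf a\|+\|\mathbf c\|+\|\xi\|_2\lesssim\epsilon$.*

*Proof.* Summing (4.1) over $\mathbf y$ with $y_1=1$ gives $v_1H_1'(m_{01})+\int F(m_{01}+b)\,d\Delta(b)$. The function $H_1'$ is bounded away from zero on bounded sets, and $A=v_1-\rho m_{01}$ depends only on $(\mathbf X_1,\mathbf V_1)$. By (C3), there is therefore a continuous function $\zeta$ with
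$$
E\int_{I_1}\{A-\zeta(B_1+\beta_{01}s)\}^2ds\lesssim\epsilon^2. \tag{A.2}
$$

Partition $\mathbb R$ into intervals of a small fixed length. Let $J_1,\dots,J_L$ be those charged by $B_1$, in increasing order. By (C4), the length can be chosen so that each $J_l\cup J_{l+1}$ has diameter less than $|\beta_{01}|$, where $J_{L+1}=\emptyset$. The windows $B_1+\beta_{01}I_1$ with $B_1\in J_l\cup J_{l+1}$ then contain a common interval of positive length. Let $\bar\zeta_l$ be the average of $\zeta$ over that interval. Jensen's inequality and (A.2) give
$$
E\{(A-\bar\zeta_l)^21(B_1\in J_l\cup J_{l+1})\}\lesssim\epsilon^2 .
$$
Consecutive sets share an event of positive probability, so $|\bar\zeta_l-\bar\zeta_{l+1}|\lesssim\epsilon$. Hence $E(A-\bar\zeta_1)^2\lesssim\epsilon^2$.

Now
$$
A=(\xi-\rho\eta_0)(U_1)+\eta_0'(U_1)(\mathbf{Ja})^\top\mathbf X_1+(\mathbf c-\rho\boldsymbol\beta_0)^\top\mathbf Z_1 ,
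$$
and the coefficient of $S_1$ is zero. Taking the conditional variance given $\mathbf X_1$ gives $\|\mathbf c-\rho\boldsymbol\beta_0\|\lesssim\epsilon$.

Since $\mathbf{Ja}\perp\boldsymbol\alpha_0$, we have $\operatorname{Var}\{(\mathbf{Ja})^\top\mathbf X_1\mid U_1\}\gtrsim\|\mathbf a\|^2(1-U_1^2)$. As $\eta_0'\not\equiv0$, taking the conditional variance given $U_1$ gives $\|\mathbf a\|\lesssim\epsilon$. It follows that $\|\xi-\rho\eta_0-\bar\zeta_1\|_2\lesssim\epsilon$. The normalization on $[-1/2,1/2]$ yields $|\bar\zeta_1|\lesssim\epsilon$, which proves (A.1).

The densities of the $U_t$ are comparable, so $E(v_t-\rho m_{0t})^2\lesssim\epsilon^2$ for every $t$. Under (L), sum (4.1) over $\mathbf y$ with $y_1=\dots=y_k=1$. This shows that $\rho\,\mathcal EH_k+\int K_b\,d\Delta(b)$ has Lebesgue $L^2$-norm $\lesssim\epsilon$ on each compact subset of $O_k$. Integrate it against the function $\psi$ of Lemma A.1. The term in $\Delta$ vanishes by (2.2), which extends to $b=\pm\infty$ by dominated convergence. We obtain $|\rho|\lesssim\epsilon$. ∎

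**Lemma A.3.** *Under (C1)–(C4), if $e(\vartheta)\to0$ in $\Theta$, then $\delta(\vartheta)\to0$ and $f_\vartheta\to f_0$ uniformly on the support of $\mathbf W$.*

*Proof.* Give $\eta$ the uniform topology and $G$ the weak topology. Then $\Theta$ is compact and $\vartheta\mapsto f_\vartheta$ is continuous in the supremum norm. It therefore suffices to show that $e(\vartheta)=0$ implies $\delta(\vartheta)=0$.

Let $H(u)=\int F(u+b)\,dG(b)$ and $B=m_1-\beta_1S_1$. Almost surely, $H(B+\beta_1s)=H_1(B_1+\beta_{01}s)$ for $s\in I_1$, and hence for all $s$ by analyticity. Thus $H$ is strictly increasing and $\rho=\beta_1/\beta_{01}>0$. Moreover $H(\rho u+B-\rho B_1)=H_1(u)$ for all $u$. This forces $B-\rho B_1$ to be constant, and letting $u\to\pm\infty$ gives $G(\mathbb R)=1$.

Taking the conditional variance of $B-\rho B_1$ given $\mathbf X_1$ shows that $\boldsymbol\beta=\rho\boldsymbol\beta_0$. So $\eta(\boldsymbol\alpha^\top\mathbf x)-\rho\eta_0(\boldsymbol\alpha_0^\top\mathbf x)$ is constant on the ball. Differentiation gives $\boldsymbol\alpha=\boldsymbol\alpha_0$, and the normalization gives $\eta=\rho\eta_0$.

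The joint law of two visits now gives $\int K_b(\rho\mathbf m)\,dG=\int K_b(\mathbf m)\,dG_0$ on $O_2$, and hence on $\mathbb R^2$. Apply $\partial_1\partial_2$ and integrate along $m_1=m_2$. The result is $\rho\int(F')^2=\int(F')^2$, so $\rho=1$. ∎

**Lemma A.4.** *Under (C1)–(C4) and (L), there is $\omega>1/(2p)$ such that, whenever $e(\vartheta)$ is small enough, $\delta(\vartheta)\lesssim e(\vartheta)$ and*
$$
\|f_\vartheta-f_0-\mathcal D(\boldsymbol\tau-\boldsymbol\tau_0,\boldsymbol\beta-\boldsymbol\beta_0,\eta-\eta_0,G-G_0)\|_2\lesssim e(\vartheta)^{1+\omega}. \tag{A.3}
$$

*Proof.* Write $e=e(\vartheta)$, $\delta=\delta(\vartheta)$, $\xi=\eta-\eta_0$, $\Delta=G-G_0$ and $\mathbf z=\mathbf m-\mathbf m_0$. Let $R$ be the function inside the norm in (A.3). By Lemma A.3, $\delta$ is small. Taylor's formula gives
$$
|R|\lesssim\|\mathbf z-\mathbf v\|+\|\mathbf z\|^2+\|\mathbf z\|\,\|\nabla L_\Delta(\mathbf y\mid\mathbf m_0)\|,
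$$
where $|z_t|\lesssim|\xi(U_t)|+\delta$ and $|z_t-v_t|\lesssim\delta|\xi'(U_t)|+\delta^2$.

The density of $U_t$ is comparable to $(1-u^2)^{(d_1-1)/2}$. On the middle third of any subinterval of $[-1,1]$ of length $h$, this weight is $\gtrsim h^{(d_1-1)/2}$, and it is also $\gtrsim$ its maximum over the subinterval. Approximate $\xi$ by Taylor polynomials on such intervals and use the equivalence of norms on polynomials of fixed degree. For $0<h\le1$, this gives
$$
\|\xi\|_\infty\lesssim h^{-(d_1+1)/4}\|\xi\|_2+h^p,\qquad \|\xi'\|_2\lesssim h^{-1}\|\xi\|_2+h .
$$
Hence $\|\xi'\|_2\lesssim\delta^{1/2}$ and $\|\xi\|_\infty\lesssim\delta^{\omega_1}$, where $\omega_1=4p/(4p+d_1+1)$. Condition (C2) implies $\omega_1>1/(2p)$.

Next, $\|L_\Delta(\cdot\mid\mathbf m_0)\|_2\lesssim e+\delta$, and all derivatives of $L_\Delta$ are bounded. Apply the same interpolation in the variable $S_t$, using (C3) and $\beta_{01}\ne0$. For every fixed integer $l\ge2$, it gives
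$$
\|\partial_tL_\Delta(\cdot\mid\mathbf m_0)\|_2\lesssim(e+\delta)^{1-1/l}.
$$
Consequently $\|R\|_2\lesssim(e+\delta)^{1+\omega}$ with $\omega=\min(1/2,\omega_1-1/l)$. This exponent exceeds $1/(2p)$ for large $l$.

Lemma A.2 now yields $\delta\lesssim e+(e+\delta)^{1+\omega}$. Since $e+\delta$ is small, $\delta\lesssim e$, and (A.3) follows. ∎

### A.3. Proof of Theorem 1

Since the $L_G$ have uniformly bounded derivatives of every order, the class $\{f_\vartheta\}$ has supremum-norm entropy $O(\epsilon^{-1/p})$ at radius $\epsilon$ [23, Theorem 2.7.1].

Let $h_\vartheta$ denote either the loss of Step 1 minus its value at $\vartheta_0$, or the function $\sum_{\mathbf y}(f_\vartheta-f_0)^2$. In both cases $h_\vartheta$ is bounded, is Lipschitz in $f_\vartheta$, vanishes at $\vartheta_0$, and has mean $e(\vartheta)^2$. Put $\epsilon_n=n^{-p/(2p+1)}$. For $x\ge\epsilon_n$, the bracketing maximal inequality [23, Lemma 3.4.2] gives
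$$
E\sup_{e(\vartheta)\le x}|(\mathbb P_n-P)h_\vartheta|\lesssim n^{-1/2}x^{1-1/(2p)}.
$$
Summing over dyadic shells, we obtain
$$
E\sup_{\vartheta\in\Theta}\frac{|(\mathbb P_n-P)h_\vartheta|}{e(\vartheta)^2+x^2}\lesssim(\epsilon_n/x)^{1+1/(2p)}. \tag{A.4}
$$
For the excess loss, $\mathbb P_nh_{\widetilde\vartheta_n}\le0$. Taking $x$ to be a large multiple of $\epsilon_n$ shows that $e(\widetilde\vartheta_n)=O_P(\epsilon_n)$. Lemma A.4 completes the proof. ∎

### A.4. Proof of Theorem 2

Lemma A.2 shows that $\mathbf D$ is nonsingular. The pilot satisfies $e(\widetilde\vartheta_{n_1})=o_P(r_n)$. Apply (A.4) to the second subsample with $x=r_n$. With probability tending to one,
$$
\{e\le r_n/2\}\subset\mathcal N\subset\{e\le2r_n\}. \tag{A.5}
$$
By Lemma A.3, $\widetilde f/f_0\to1$ uniformly in probability.

Fix $j$, and let $g$ be the $j$th coordinate of $\mathbf D^{-1}\ell^*$. It has conditional mean zero given $\mathbf W$. Identify $g$ with the weights $g(\cdot,\mathbf W_i)$, and put
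$$
\langle\gamma,\gamma'\rangle_N=\frac1N\sum_{i>n_1}\sum_{\mathbf y}\gamma_i(\mathbf y)\gamma_i'(\mathbf y)f_0(\mathbf y\mid\mathbf W_i).
$$
Let $\operatorname{bias}(\vartheta)$ be the expression in braces in (3.1), evaluated at the minimizer, and put $\Xi=\sqrt N\sup_{\mathcal N}|\operatorname{bias}|$.

*An upper bound for the criterion.* Take $\gamma_0=\theta_{0j}$ and $\gamma=g$ in (3.1). With $u_\vartheta=\sum_{\mathbf y}g\,(f_\vartheta-f_0)$, the expression in braces is
$$
(\mathbb P_N-P)u_\vartheta+\{Pu_\vartheta-(\theta_j-\theta_{0j})\}.
$$
We have $|u_\vartheta-u_{\vartheta'}|\le\|f_\vartheta-f_{\vartheta'}\|_\infty\sum_{\mathbf y}|g|$, and the last factor is square integrable. So $\{u_\vartheta\}$ has a finite bracketing integral and is a Donsker class. By Lemma A.3, $u_\vartheta\to0$ in $L^2$ uniformly over $\{e\le2r_n\}$. The first term is therefore $o_P(n^{-1/2})$ uniformly on $\mathcal N$.

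By the definition of $\ell^*$ and (A.3), the second term is $O(r_n^{1+\omega})$. This is $o(n^{-1/2})$ because $\omega>1/(2p)$. Comparing with the minimizer gives
$$
\Xi^2+\|\widehat\gamma\|_N^2\le Eg^2+o_P(1). \tag{A.6}
$$

*Convergence of the weights.* Consider a path $\vartheta_h$, $h\ge0$, that moves $\boldsymbol\theta$ or $\eta$ linearly, or replaces $G_0$ by $(1-h)G_0+hG$. It stays in $\Theta$ for small $h$. Its score $s$ satisfies $f_{\vartheta_h}=f_0(1+hs)+o(h)$ uniformly, and the derivative of $\theta_j$ along the path is $E(gs)$.

Choose $h_n$ with $n^{-1/2}\ll h_n\ll r_n$. By (A.5) and (A.6),
$$
h_n\{\langle\widehat\gamma,s\rangle_N-E(gs)\}+o_P(h_n)=\operatorname{bias}(\vartheta_{h_n})-\operatorname{bias}(\vartheta_0)=O_P(n^{-1/2}).
$$
Thus $\langle\widehat\gamma,s\rangle_N\to E(gs)$ in probability. Since $\|\widehat\gamma\|_N=O_P(1)$, the convergence extends to the closed linear span of these scores, which contains $g$. Hence $\langle\widehat\gamma,g\rangle_N\to Eg^2$. Together with (A.6) and the law of large numbers, this gives
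$$
\Xi^2+\|\widehat\gamma-g\|_N^2=o_P(1). \tag{A.7}
$$

*Conclusion.* The weights depend only on the first subsample and the covariates. Conditionally on these, Chebyshev's inequality and (A.7) give
$$
\widehat\theta_j-\theta_{0j}=\frac1N\sum_{i>n_1}g(\mathbf Y_i,\mathbf W_i)+o_P(n^{-1/2}).
$$
Since $n_1=o(n)$, the stated expansion follows. Consistency of $\widehat{\boldsymbol\Sigma}$ follows from (A.7). The central limit theorem and the delta method give the normal limit. ∎

### A.5. Proof of Theorem 3

Part (i) follows from Lemma A.2 by taking the infimum over $\xi$ and $\Delta$.

*Part (ii).* We first show that, for each $l$, the functions $F^{(j)}F^{(l-j)}$, $0\le j\le l/2$, are linearly independent.

For a symmetric homogeneous polynomial $Q(x,y)$, let $Q[F](b)$ be the value of $Q(\partial_1,\partial_2)F(m_1)F(m_2)$ at $m_1=m_2=b$. Multiplying $Q$ by $x+y$ differentiates $Q[F]$. A nonzero $Q$ can be written as
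$$
Q=(x+y)^iQ_0,\qquad Q_0=c(xy)^k+(x+y)Q_1,\qquad c\ne0 .
$$
Suppose that $Q[F]=0$. Then $Q_0[F]$ is a bounded polynomial, and hence a constant. If $k=0$, this says that $F^2$ is constant, which is false. If $k\ge1$, then $Q_0$ and $Q_1$ have no constant term, so $Q_0[F]$ and $Q_1[F]$ vanish at $\pm\infty$. Hence
$$
c(F^{(k)})^2+(Q_1[F])'=0 .
$$
Integrating over $\mathbb R$ gives $F^{(k)}=0$, which is again false. This proves the independence.

Now suppose that $\int\psi(\mathbf m)K_b(\rho\mathbf m)\,d\mathbf m=0$ for all $\rho>0$ and all $b$. Differentiate $l$ times in $\rho$ and let $\rho\downarrow0$:
$$
\sum_{j=0}^l\binom ljF^{(j)}(b)F^{(l-j)}(b)\int\psi(\mathbf m)\,m_1^jm_2^{l-j}\,d\mathbf m=0 .
$$
By the independence, all moments of $\psi(m_1,m_2)+\psi(m_2,m_1)$ vanish. This function has compact support, so it is zero.

*Part (iii).* Let $s=\mathcal EL_{G_0}(\mathbf y\mid\mathbf m_0)/f_0$. This is the score of the path that multiplies $(\eta_0,\boldsymbol\beta_0)$ by $1+h$. We show that $s$ lies in the closed span of the scores $L_{\delta_b-G_0}/f_0$, where $\delta_b$ is the point mass at $b\in\mathbb R$.

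Let $g\in L^2$ be orthogonal to all of these scores. Then $E\sum_{\mathbf y}gL_{\delta_b}$ does not depend on $b$. Expand
$$
g(\mathbf y,\mathbf w)=\sum_{C\subset\{1,\dots,T\}}g_C(\mathbf w)\prod_{t\in C}y_t .
$$
Let $\nu_k$ be the symmetrized sum, over $|C|=k$, of the images of $g_C\,dP$ under $(m_{0t})_{t\in C}$. Then $\sum_{k\ge1}\int K_b\,d\nu_k$ is constant in $b$, and letting $b\to-\infty$ shows that the constant is zero. By completeness, all $\nu_k$ vanish. Hence $E(gs)=\sum_k\int\mathcal EH_k\,d\nu_k=0$, as required. It follows that $(\mathbf 0^\top,\boldsymbol\beta_0^\top)^\top$ is a null vector of $\mathbf D$.

Given $\epsilon>0$, we can therefore choose $\lambda>0$ and probability measures $G_1,G_2$ on $\mathbb R$ with $\|\mathcal EL_{G_0}-\lambda L_{G_1-G_2}\|_2\le\epsilon$. Put $h=3A/(\|\boldsymbol\beta_0\|\sqrt n)$ and
$$
\begin{aligned}
\vartheta_1&=\big(\boldsymbol\alpha_0,\ \boldsymbol\beta_0,\ \eta_0,\ (1-\lambda h)G_0+\lambda hG_1\big),\\
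\vartheta_2&=\big(\boldsymbol\alpha_0,\ (1+h)\boldsymbol\beta_0,\ (1+h)\eta_0,\ (1-\lambda h)G_0+\lambda hG_2\big).
\end{aligned}
$$
Both points lie in $\mathcal U$ for large $n$, and $\|f_{\vartheta_1}-f_{\vartheta_2}\|_2\le h\epsilon+O(h^2)$. The two mass functions are bounded away from zero. Bounding total variation by Hellinger distance, the two sample laws are within $CA\epsilon+o(1)$ of each other, with $C$ independent of $\epsilon$.

The two values of $\boldsymbol\beta$ are $3A/\sqrt n$ apart. So the two error probabilities of any estimator sum to at least $1-CA\epsilon-o(1)$. Letting $\epsilon\downarrow0$ proves the lower bound. A regular estimator would have the same tight limit law along both paths, which is impossible for large $A$. ∎

### A.6. Proof of Theorem 4

We use the counting argument of [17,25]. In both cases of (5.1), differentiation in $u$ does not raise the degree of a polynomial in $x$. By induction on $i$,
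$$
q_r(x)^iF^{(i)}(u)=\sum_{j<r}q_{ij}(x)F^{(j)}(u),\qquad\deg q_{ij}\le Ci,
$$
where $C=\max_j\deg q_j$.

Let $x_1,x_2$ be the values of $x$ at $m_1,m_2$. Put $z=m_1-m_2$ if $x=u$, and $z=e^{\lambda(m_1-m_2)}$ if $x=e^{\lambda u}$. Consider the $(L+1)^3$ functions
$$
z^lF^{(i)}(m_1)F^{(j)}(m_2),\qquad0\le i,j,l\le L .
$$
After multiplication by $\{q_r(x_1)q_r(x_2)x_2\}^L$, they lie in the span of the functions
$$
x_1^ax_2^cF^{(i)}(m_1)F^{(j)}(m_2),\qquad i,j<r,\quad a,c\le(C+2)L .
$$
This span has dimension $O(L^2)$. For large $L$ there is therefore a nonzero operator
$$
\mathcal P=\sum_{i,j,l}c_{ijl}\,z^l\partial_1^i\partial_2^j\qquad\text{with}\qquad \mathcal PK_0=0 .
$$
Its coefficients depend only on $m_1-m_2$, so $\mathcal PK_b=0$ for every $b$.

Any nonempty open set contains a disc that does not meet the diagonal. The coefficients of $\mathcal P$ are analytic, so its formal adjoint $\mathcal P^*$ is nonzero on this disc. Choose a test function $\chi$ supported there with $\psi=\mathcal P^*\chi\ne0$. Then $\psi$ is a moment identity with nonzero symmetrization, and Theorem 3(ii) applies. ∎

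### A.7. Proof of Theorem 5

We use two classical facts about an entire function of exponential type [3, Chapters 5 and 6].

- (E1) It vanishes identically if it is bounded on $\mathbb R$ and decays exponentially on the positive half-line.
- (E2) It vanishes identically if it decays faster than every exponential along a ray.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density.

*Part (a), Condition (L).* The shift relations of the logistic-normal integral used in this part are known; see [19]. From $\Lambda(u)=e^u\{1-\Lambda(u)\}$ and a Gaussian change of measure,
$$
F(u)=e^{u+\sigma^2/2}\{1-F(u+\sigma^2)\}.
$$
Consequently, for every $b$,
$$
e^{m_2}F(m_1+b)\{1-F(m_2+\sigma^2+b)\}=e^{m_1}\{1-F(m_1+\sigma^2+b)\}F(m_2+b).
$$
Integrate this against $\widetilde\chi=(\partial_1+1)(\partial_2+1)\chi$, where $\chi$ is a nonzero test function. The terms with only one factor $F$ disappear. So
$$
\psi(\mathbf m)=e^{m_2}\widetilde\chi(m_1,m_2-\sigma^2)-e^{m_1}\widetilde\chi(m_1-\sigma^2,m_2)
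$$
satisfies (2.2).

If $\chi$ is supported near $(a_1,a_2)$, then $\psi$ consists of two nonzero bumps, near $(a_1,a_2+\sigma^2)$ and $(a_1+\sigma^2,a_2)$. Both fit in $O_2$ when $|\beta_{01}|>\sigma^2$. We may choose $a_1-a_2\notin\{0,\sigma^2\}$, which makes the symmetrization nonzero. Theorem 3(ii) then gives (L).

*Part (a), completeness.* The function $F(z)=\int\Lambda(x)\phi_\sigma(z-x)\,dx$ is entire, and $|F(z)|\le\exp\{(\operatorname{Im}z)^2/(2\sigma^2)\}$. The function $\Lambda$ has period $2\pi i$ and residue one at each odd multiple of $\pi i$. Moving the contour gives
$$
F(z)=2\pi i\sum_{l=0}^L\phi_\sigma\{z-(2l+1)\pi i\}+F\{z-2(L+1)\pi i\}.
$$
Put $x=e^{-2\pi u/\sigma^2}$ and $c_l=e^{2\pi^2l^2/\sigma^2}$. As $u\to\infty$, uniformly over bounded real $m$,
$$
F\{m+i(u+\pi)\}=2\pi i\,e^{u^2/(2\sigma^2)}\phi_\sigma(m)e^{-imu/\sigma^2}\Big\{\sum_{l=0}^Lc_le^{2\pi ilm/\sigma^2}x^l+O(x^{L+1/2})\Big\}.
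$$

Identity (2.4) extends to complex $b$. Take $b=i(u+\pi)$ and divide by $(2\pi i)^2e^{u^2/\sigma^2}$. The contribution of $\nu_1$ is $O(e^{-u^2/(2\sigma^2)})$. For every $L$ we obtain
$$
\sum_{j\le L}x^j\Psi_j(u)=O(x^{L+1/2}),
$$
where
$$
\Psi_j(u)=\int e^{i(\pi j-u)(m_1+m_2)/\sigma^2}\,Q_j(m_1-m_2)\,\phi_\sigma(m_1)\phi_\sigma(m_2)\,d\nu_2,
$$
$$
Q_j(d)=\sum_{l=0}^jc_lc_{j-l}\cos\{\pi(2l-j)d/\sigma^2\}.
$$
Each $\Psi_j$ is of exponential type and bounded on $\mathbb R$. If $\Psi_0,\dots,\Psi_{j-1}$ vanish, then $\Psi_j(u)=O(x^{1/2})$, so $\Psi_j=0$ by (E1). By induction, all $\Psi_j$ vanish.

The function $Q_j$ is a polynomial of exact degree $j$ in $\cos(\pi d/\sigma^2)$. Hence the image of $\phi_\sigma(m_1)\phi_\sigma(m_2)\,d\nu_2$ under
$$
\mathbf m\mapsto\big(m_1+m_2,\ \cos\{\pi(m_1-m_2)/\sigma^2\}\big)
$$
is zero. On $|m_1-m_2|\le\sigma^2$, this map determines the unordered pair $\{m_1,m_2\}$. Since $\nu_2$ is symmetric, $\nu_2=0$.

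Differentiating (2.4) now gives $\int F'(m+b)\,d\nu_1(m)=0$ for all $b$. The Fourier transform of $\nu_1$ is thus zero near the origin. It is entire, so $\nu_1=0$.

*Part (b), completeness.* On a left half-plane, $F$ has the absolutely convergent expansion
$$
F(u)=\sum_j\sum_{l\ge1}(-1)^{l-1}w_je^{l\kappa_ju}. \tag{A.8}
$$
Substituting into (2.4) gives an absolutely convergent series $\sum_{\mathbf l}C_{\mathbf l}\exp(b\sum_jl_j\kappa_j)$ that vanishes on a left half-plane. Here $\mathbf l$ runs over finitely supported sequences of nonnegative integers. The exponents are distinct by rational independence, so averaging along a vertical line gives $C_{\mathbf l}=0$ for every $\mathbf l$.

Suppose that $k\le T\le r$ is the largest index with $\nu_k\ne0$. If $\mathbf l$ has support $\{1,\dots,k\}$, only $\nu_k$ contributes to $C_{\mathbf l}$. Hence
$$
\int\exp\Big(\sum_{j\le k}l_j\kappa_jm_j\Big)\,d\nu_k=0\qquad\text{for all }l_1,\dots,l_k\ge1 .
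$$
The Stone–Weierstrass theorem gives $\nu_k=0$, a contradiction.

*Part (b), Condition (L).* Let $k=r+1\le T$ and $x_j=e^{\kappa_jb}$. Multiply the $(L+1)^k$ derivatives $\partial^{\mathbf i}K_b(\mathbf m)$, $\mathbf i\in\{0,\dots,L\}^k$, by
$$
\prod_{t\le k}\prod_{j\le r}(1+x_je^{\kappa_jm_t})^{L+1}.
$$
The results are polynomials in $x_1,\dots,x_r$ of degree at most $k(L+1)$ in each variable. Their coefficients lie in the integral domain of real-analytic functions of $\mathbf m$. There are only $O(L^r)$ monomials, so for large $L$ these polynomials are linearly dependent over that domain. This gives a nonzero operator $\mathcal P=\sum_{\mathbf i}c_{\mathbf i}(\mathbf m)\partial^{\mathbf i}$, with analytic coefficients, that annihilates every $K_b$.

Suppose that no identity $\mathcal P^*\chi$, $\chi\in C_c^\infty(O_k)$, is scale-sensitive. Then $\mathcal P\{K_b(\rho\,\cdot)\}=0$ on $O_k$ for all $\rho>0$ and all $b$. Write (A.8) as $\sum_{\lambda\in\Gamma}a_\lambda e^{\lambda u}$, where $\Gamma=\{l\kappa_j\}$ and every $a_\lambda$ is nonzero.

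Almost every $\mathbf m\in O_k$ has the following two properties, and we fix such a point: the polynomial $Q(\mathbf z)=\sum_{\mathbf i}c_{\mathbf i}(\mathbf m)\mathbf z^{\mathbf i}$ is nonzero, and the numbers $\boldsymbol\lambda^\top\mathbf m$, $\boldsymbol\lambda\in\Gamma^k$, are distinct. Comparing coefficients of $e^{sb}$ gives, for each $s$, the finite identity
$$
\sum_{\boldsymbol\lambda\in\Gamma^k:\ \sum_t\lambda_t=s}\Big(\prod_ta_{\lambda_t}\Big)Q(\rho\boldsymbol\lambda)\,e^{\rho\boldsymbol\lambda^\top\mathbf m}=0\qquad\text{for all }\rho>0 .
$$
Distinct exponentials are linearly independent over the polynomials. So $Q$ vanishes on the infinite grid $\Gamma^k$, and $Q=0$. This contradiction proves (L).

*Part (c).* Let $d=|m_{01}-m_{02}|$. The second term of (2.4) has the form $\int F(m+b)F(m+d+b)\,d\mu(m)$, where the compactly supported measure $\mu$ determines $\nu_2$. Differentiating (2.4) in $b$ gives
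$$
\int\phi_1(m+b)\,d\nu_1+\int\{\phi_1(m+b)F(m+d+b)+F(m+b)\phi_1(m+d+b)\}\,d\mu=0 .
$$
As $b\to-\infty$, the second integral is $O(e^{-b^2+C|b|})$. Hence $\int e^{-mb-m^2/2}\,d\nu_1(m)$ decays faster than every exponential, and $\nu_1=0$ by (E2).

As $b\to+\infty$, we may replace $F$ by one, with an error of the same order. The same argument shows that the sum of $\mu$ and its translate by $d$ is zero. Taking Fourier transforms gives $\widehat\mu(u)(1+e^{iud})=0$, so $\mu=0$. ∎
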